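# The Price of Penalization in Discriminant Analysis with Sparse and Dense Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** A discriminant direction may combine a few strong signals with many weak ones. We ask whether one penalized fit can use both kinds when the dimension is much larger than the sample size. If they yield Fisher separations $S$ and $D$ on their own, then adding two separately fitted directions yields $S+D$. We show that a joint fit generally cannot. With the Lasso-plus-ridge penalty of SD-LDA and any convex loss, using the dense signals leaves room, barring ties, for only one sparse variable. With any symmetric convex penalty, using the dense signals forces the large coefficients to follow the signs and ranks of the marginal mean differences. If one sparse coefficient has the opposite sign to its marginal mean difference, then every shrinkage penalty is suboptimal with every loss, even when both are nonconvex and data dependent. In the worst case, the best convex method retains exactly $1/2$ of the attainable separation, and the best shrinkage method exactly $2/3$.

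**Key words and phrases:** Dense signals, lava, linear discriminant analysis, lower bound, regularization, suppressor variable.

## 1. Introduction

Wang, Ren and Mai (hereafter WRM) proposed SD-LDA, a version of linear discriminant analysis (LDA) whose direction is the sum of a sparse vector and a dense vector. Like the lava estimator of Chernozhukov et al. (2017), it fits both vectors in one convex program, with a Lasso penalty on one and a ridge penalty on the other. WRM prove consistency when $p\log p/n\to0$. Since the method works well in their experiments with $p>n$, they suggest that this restriction may be technical. They also suggest pairing the penalty with the logistic or hinge loss, and mention nonconvex penalties as an alternative.

These proposals presume that a joint fit can collect the benefits of both kinds of signal. We examine this presumption when $p/n\to\infty$ and the two benefits are of comparable size, and find that it fails. SD-LDA can use all the sparse signals and none of the dense ones, or the dense signals and a single sparse variable. No tuning does better than the better of these two options, and no other convex loss helps. We then find the best performance of all symmetric convex penalties. Finally, we treat arbitrary losses combined with arbitrary penalties that favor smaller coefficients.

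The closest lower bound we know is that of Celentano and Montanari (2022). They show that permutation-invariant convex penalties can miss the Bayes risk in linear regression, under squared loss, independent Gaussian predictors and proportional $n$ and $p$. In classification, Mai and Liao (2019) and Taheri et al. (2021) optimize over convex losses under a ridge penalty. We work in a different regime, and our bounds hold over losses and penalties simultaneously, allow correlated predictors, and extend beyond convexity and symmetry.

For Euclidean penalties, it is known that high dimensionality pushes many classifiers toward the mean difference (Hall et al., 2005) and can make the loss irrelevant (Muthukumar et al., 2021). It also limits the covariance adjustment made by ridge regression (Tsigler et al., 2025). Liu and Xia (2026) show that merging two blocks of inputs can harm the minimum-norm interpolator. Our second theorem shows that, once the dense signals are used, no symmetric convex penalty restores the covariance adjustment, even for two variables.

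Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 evaluates the limits in examples, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2. Methodology

### 2.1 Background

Consider two equally likely classes with $X\mid Y=k\sim N(\mu_k,\Sigma_p)$, $k=1,2$. The training matrix $\mathbf X\in\mathbb R^{n\times p}$ contains $n/2$ observations from each class. Let $\hat d=\hat\mu_2-\hat\mu_1$, and let $\hat\Sigma$ be the pooled sample covariance with divisor $n-2$. The Bayes direction is $\theta^*=\Sigma_p^{-1}(\mu_2-\mu_1)$.

We take $\Sigma_p$ to be the leading block of a fixed infinite symmetric matrix $\Sigma$, as with autoregressive or block-diagonal covariances. Vectors are padded with zeros and regarded as elements of $\ell^2$. We write $\|\cdot\|$ for the Euclidean norm, $\langle x,y\rangle_\Sigma=x^T\Sigma y$, and $\|x\|_\Sigma^2=x^T\Sigma x$.

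The *separation* of a direction is
$$\Delta(\theta)=\frac{\langle\theta,\theta^*\rangle_\Sigma^2}{\|\theta\|_\Sigma^2},\qquad \Delta(0)=0. \tag{2.1}$$
The best rule based on $\theta^TX$ has error $\Phi(-\sqrt{\Delta(\theta)}/2)$. An upper bound on $\Delta$ therefore bounds the error from below for every choice of intercept.

### 2.2 Sparse and Dense Signals of Comparable Strength

Let
$$\theta^*=\delta+\beta,\qquad \beta\sim N(0,\tau_n^2I_p),$$
where $\delta$ is sparse. The Gaussian model for $\beta$ is the prior that corresponds to the ridge penalty; see Dobriban and Wager (2018) for random-effects models of dense signals. The strengths of the two parts are
$$S=\delta^T\Sigma\delta,\qquad D=\lim_{n\to\infty}\tfrac14n\tau_n^4\operatorname{tr}(\Sigma_p^2).$$
A finite positive $D$ means that $\|\beta\|^2$ has order $\sqrt{p/n}$. This is the familiar scale at which the mean difference becomes useful for classification (Fan and Fan, 2008; Hall and Pham, 2010).

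We call the entries of $\gamma=\Sigma\delta$ the *marginal effects*, since they are the limits of the entries of $\mu_2-\mu_1$. Variable $j$ is a *suppressor* if $\delta_j\gamma_j<0$.

For a closed cone $K\subset\ell^2$, the sparse separation available within $K$ is
$$S(K)=S-\inf_{a\in K}\|a-\delta\|_\Sigma^2=\sup_{a\in K,\ \|a\|_\Sigma\le1}(\gamma^Ta)_+^2. \tag{2.2}$$
We need three kinds of cone:
$$
\begin{aligned}
K_{\max}&=\{a: a_j=0\text{ whenever }|\gamma_j|<\|\gamma\|_\infty\},\\
K_{\rm ord}&=\{a: a_j\gamma_j\ge0\text{ and }(|a_i|-|a_j|)(|\gamma_i|-|\gamma_j|)\ge0\text{ for all }i,j\},\\
K_\sigma&=\{a: a_j=\sigma_j|a_j|\text{ for all }j\},\qquad \sigma\in\{-1,0,1\}^{\mathbb N}.
\end{aligned}
$$
Put $S_{\max}=S(K_{\max})$ and $S_{\rm ord}=S(K_{\rm ord})$. If a single variable $k$ has the largest absolute marginal effect, then $S_{\max}=\gamma_k^2/\Sigma_{kk}$ is the separation of that variable alone.

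**Example 1.** Let $\Sigma$ be the identity except that $\Sigma_{12}=\Sigma_{21}=r\in(1/2,1)$, and let $\gamma=\alpha(1,1/2,0,\dots)$ with $\alpha>0$. Then
$$\delta=\frac{\alpha}{1-r^2}\Big(1-\frac r2,\ \frac12-r,\ 0,\dots\Big),\qquad S=\alpha^2\,\frac{5/4-r}{1-r^2}.$$
The second variable is a suppressor. Among vectors with $a_1,a_2\ge0$, the closest to $\delta$ in $\|\cdot\|_\Sigma$ is $(\alpha,0,\dots)$. Hence $S_{\max}=S_{\rm ord}=\alpha^2$, which is a vanishing fraction of $S$ as $r\to1$.

### 2.3 Estimation

An *estimator* is a function of the training data. It may use $\Sigma$, $\delta$ and $\tau_n$, but not $\beta$. We study estimators of the form
$$\hat\theta\in\arg\min_{\theta\in\mathbb R^p}\{L(\mathbf X\theta)+P(\theta)\}. \tag{2.3}$$
The penalty $P$ is finite. The loss $L:\mathbb R^n\to(-\infty,\infty]$ is unchanged when a constant is added to all scores, as happens when the intercept is unpenalized. Both functions may depend on the training data and on $(\Sigma,\delta,\tau_n)$, so cross-validation is covered. If no finite minimum is attained, we set $\hat\theta=0$.

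A loss is *regular* if it is convex and invariant under permutations of the observations within each class. Examples are the squared, logistic, hinge and hard-margin losses, and the *LDA loss*
$$L(\mathbf X\theta)=\tfrac12\theta^T\hat\Sigma\theta-\hat d^T\theta .$$

We consider three nested classes of penalties.

* A *lava penalty* is $P(\theta)=\min_{\delta'+\beta'=\theta}\{\lambda_1\|\delta'\|_1+\lambda_2\|\beta'\|^2\}$, with $\lambda_1,\lambda_2>0$. With the LDA loss, it gives two-class SD-LDA.
* A *symmetric convex penalty* is convex, invariant under permutations and sign changes of the coordinates, and minimized only at zero. Examples include the Lasso, ridge, elastic net and SLOPE.
* A *shrinkage penalty* satisfies $P(\theta')<P(\theta)$ whenever $\theta'_j=r_j\theta_j$ with $0\le r_j<1$ for all $j$, and $\theta'$ has fewer nonzero entries than $\theta$.

The last class contains every $\sum_j\rho_j(|\theta_j|)$ in which $\rho_j$ is nondecreasing and $\rho_j(x)>\rho_j(0)$ for $x>0$. It thus covers SCAD, MCP, $\ell_0$, their lava versions, and arbitrary positive adaptive weights.

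As a benchmark, we fit the two parts separately:
$$\tilde\theta=\hat\delta+\hat w\hat d,\qquad \hat w=\frac{n\|\hat d\|^2/4-\operatorname{tr}\hat\Sigma}{\operatorname{tr}(\hat\Sigma^2)-(\operatorname{tr}\hat\Sigma)^2/(n-2)}. \tag{2.4}$$
Here $\hat\delta$ is the MSDA estimator of Mai et al. (2019), which uses the LDA loss, with penalty $(\log p/n)^{1/4}\|\theta\|_1$. The weight $\hat w$ is built from the moment estimators of Bai and Saranadasa (1996).

## 3. Theory

All results are under the following conditions.

(A1) $m\|x\|^2\le x^T\Sigma x\le M\|x\|^2$ on $\ell^2$, for constants $0<m\le M$.

(A2) $\delta\ne0$ is fixed and finitely supported, and $\mu_1+\mu_2$ is nonrandom.

(A3) $p/n\to\infty$, $\log p/n\to0$ and $0<D<\infty$.

Put $w=n\tau_n^2/4$ and $b=w\hat d$. We first record the benchmark, which follows from standard calculations.

**Proposition 1.** *Every estimator satisfies*
$$\Delta(\hat\theta)=S+D-\min_{t\in\mathbb R}\|t\hat\theta-\delta-b\|_\Sigma^2+o_P(1). \tag{3.1}$$
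*Moreover, $\Delta(\tilde\theta)\to S+D$ in probability.*

Thus $S+D$ is the optimal separation, and it can be reached without knowing any parameter. Our first theorem gives the corresponding limit for SD-LDA.

**Theorem 1.** *For any regular loss and any lava penalty,*
$$\Delta(\hat\theta)\le\max\{S,\ S_{\max}+D\}+o_P(1).$$
*If $|\gamma_j|$ has a unique maximizer, then some tuning of SD-LDA attains this bound.*

Without ties, SD-LDA can therefore be optimal only if there is exactly one sparse signal. If $D\le S-S_{\max}$, it gains nothing over the purely sparse method. The binary sparse-plus-dense simulation models of WRM all have one sparse signal, so they would not reveal this effect.

The next theorem shows how much can be recovered with another convex penalty.

**Theorem 2.** *For any regular loss and any symmetric convex penalty,*
$$\Delta(\hat\theta)\le\max\{S,\ S_{\rm ord}+D\}+o_P(1).$$
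*Suppose that the nonzero $|\gamma_j|$ are distinct, and that $\Sigma_{ij}=0$ whenever $\gamma_i\ne0=\gamma_j$. Then, for every $\varepsilon>0$, the bound is attained to within $\varepsilon$ by the LDA loss with a nonrandom, separable, symmetric convex penalty.*

The bound is below $S+D$ unless $\delta\in K_{\rm ord}$. A convex method that uses the dense signals cannot let correlations reverse a sign or reorder two large coefficients.

We now drop regularity, convexity and symmetry. Define
$$\psi(\varphi)=\frac{\varphi-\sin\varphi\cos\varphi}{\pi},\qquad \varphi_\sigma=\arctan\Big(\tfrac12\sqrt{S(K_{-\sigma})}\Big),$$
$$\Pi(c)=\inf_\sigma\big\{S-S(K_\sigma)+c\,\psi(\varphi_\sigma)\big\}. \tag{3.2}$$
Consider the infimum and supremum of $x^T\Sigma x$ over unit vectors whose first $k$ entries vanish. Let $m_\infty$ and $M_\infty$ be their limits as $k\to\infty$, and put $\kappa=M_\infty/m_\infty$. In particular, $\kappa=1$ if $\Sigma$ differs from a multiple of the identity in finitely many entries.

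**Theorem 3.** *(i) For any loss and any shrinkage penalty,*
$$\Delta(\hat\theta)\le S+D-\Pi(D/\kappa)+o_P(1).$$
*(ii) For every $\varepsilon>0$, some loss and some shrinkage penalty give*
$$\Delta(\hat\theta)\ge S+D-\Pi(D)-\varepsilon-o_P(1).$$
*(iii) For $c>0$, we have $\Pi(c)>0$ if and only if there is a suppressor.*

For every covariance satisfying (A1), shrinkage can thus approach the optimum exactly when there is no suppressor. When $\kappa=1$, its price is exactly $\Pi(D)$.

The two terms in (3.2) describe a trade-off. Restricting the large coefficients to the sign pattern $\sigma$ loses $S-S(K_\sigma)$. In addition, the signs of a penalized solution must agree with those of some linear combination of the centered observations. To show the pattern $\sigma$, that combination must turn away from $\hat d$ by an angle of at least $\varphi_\sigma$. It then has the wrong sign on coordinates that carry a fraction $\psi(\varphi_\sigma)$ of $\|b\|^2$.

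Define the *efficiency* of a class as the supremum of those $c$ for which some sequence of its estimators has $\Delta(\hat\theta)\ge c(S+D)-o_P(1)$.

**Corollary 1.** *Over all models satisfying (A1)–(A3), the infimum of the efficiency is*

* *$1/2$ for SD-LDA;*
* *$1/2$ for regular losses with symmetric convex penalties;*
* *$2/3$ for arbitrary losses with shrinkage penalties.*

## 4. Numerical Examples

We evaluate the limits in three models, in each of which all three theorems are sharp.

E1: $\Sigma=I$, $\delta=(1,0.9,0.8,0.7,0.6,0,\dots)$ and $D=2.3$.

E2: Example 1 with $r=0.95$, $\alpha=1$ and $D=2$.

E3: Example 1 with $r=0.95$, $\alpha=4$ and $D=100$.

Table 1: Best limiting separation, computed from the formulas in Section 3. Error rates in percent are in parentheses; they are negligible in E3.

| Model | Sparse only | Lava | Symmetric convex | Shrinkage | Separate fits |
|---|---|---|---|---|---|
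| E1 | 3.30 (18.2) | 3.30 (18.2) | 5.60 (11.8) | 5.60 (11.8) | 5.60 (11.8) |
| E2 | 3.08 (19.0) | 3.08 (19.0) | 3.08 (19.0) | 5.07 (13.0) | 5.08 (13.0) |
| E3 | 49.2 | 116.0 | 116.0 | 140.1 | 149.2 |

Lava fails in E1 even though the predictors are independent. In E2, a single correlated pair defeats every symmetric convex penalty with a regular loss. Both losses are substantial at ordinary error rates. The price of general shrinkage is small for moderate signals, because $\psi(\varphi)$ has order $\varphi^3$ near zero. It matters for strong signals, as in E3, where it reduces the error exponent $\Delta/8$.

## 5. Discussion

When $p\gg n$, a sparse-plus-dense model is better served by separate fits than by one penalized criterion. In the presence of a suppressor, the proof of Theorem 3 gives a concrete reason. The nonzero coefficients of an optimal direction can all be made smaller without changing its centered training scores, so a shrinkage penalty never selects it.

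Our results concern two balanced classes, a fixed sparse vector and Gaussian dense signals. The losses and penalties that attain our bounds use the model parameters, and serve only to prove sharpness. We have not determined the exact price of shrinkage when $\kappa>1$, nor the limits for bounded $p/n$ or more than two classes.

## Supplementary Materials

### S1. Preliminaries and Proof of Proposition 1

Let $H$ be an $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to the vector of ones. Choose its first row to equal $-n^{-1/2}$ on class 1 and $n^{-1/2}$ on class 2. Write
$$A=H\mathbf X=\begin{pmatrix}g^T\\ Z\end{pmatrix},\qquad g=\frac{\sqrt n}{2}\hat d=\frac{\sqrt n}{2}\Sigma_p\theta^*+\xi,\qquad W=\begin{pmatrix}\xi^T\\ Z\end{pmatrix}.$$
The rows of $W$ are independent $N(0,\Sigma_p)$ vectors, independent of $\beta$, and $\hat\Sigma=Z^TZ/(n-2)$. For $p\ge n$, the matrix $A$ has full row rank almost surely. Every loss has the form $L(\mathbf X\theta)=\tilde L(A\theta)$, where $\tilde L(s)=L(H^Ts)$.

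We split $u\in\mathbb R^{n-1}$ as $(u_1,u_2)$ with $u_1$ scalar, so that $A^Tu=u_1g+Z^Tu_2$. For a unit vector $u$, put $\varphi_u=\arccos u_1$. Positive constants $c,C$ may change between lines.

By (A3), $\tau_n\asymp(np)^{-1/4}$, $w\asymp(n/p)^{1/2}$ and $\|\theta^*\|=O_P\{(p/n)^{1/4}\}$. Also $b=c_ng$, where $c_n=2w/\sqrt n\asymp p^{-1/2}$ and $c_n^2\operatorname{tr}(\Sigma_p^2)\to D$. Standard Gaussian and Bernstein bounds give
$$\|\hat d-\Sigma_p\delta\|_\infty+\max_{i,j\le p}|\hat\Sigma_{ij}-\Sigma_{ij}|=O_P\big(\sqrt{\log p/n}\big). \tag{S.1}$$
They also give, in probability,
$$\|b-c_n\xi\|\to0,\quad \|b\|_\Sigma^2\to D,\quad \|b\|_\infty\to0,\quad p^{-1/2}\|A-W\|_{\rm op}\to0. \tag{S.2}$$
By Gaussian concentration, with probability tending to one,
$$\|W\|_{\rm op}\le C\sqrt p,\qquad \|g\|_1\ge cp,\qquad \|\Sigma_p\xi\|_4\le Cp^{1/4}. \tag{S.3}$$

**Proof of (3.1).** The grand mean and $Z$ are independent of $(\beta,g)$. Given the data, $\beta$ is therefore normal, with covariance at most $\tau_n^2I$ and mean
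$$\bar\beta=w(I+w\Sigma_p)^{-1}(\hat d-\Sigma_p\delta).$$
Hence $\langle\hat\theta,\beta-\bar\beta\rangle_\Sigma/\|\hat\theta\|_\Sigma=O_P(\tau_n)$. Since $w\to0$, we also have $\|\bar\beta-b\|=o_P(1)$. It follows that $\Delta(\hat\theta)=Q(\hat\theta)+o_P(1)$, where
$$Q(\theta)=\frac{\langle\theta,\delta+b\rangle_\Sigma^2}{\|\theta\|_\Sigma^2}=\|\delta+b\|_\Sigma^2-\min_t\|t\theta-\delta-b\|_\Sigma^2,$$
and $Q(0)=0$. By (S.2), $\|\delta+b\|_\Sigma^2\to S+D$. This proves (3.1).

**The sparse fit.** Let $\lambda_1=(\log p/n)^{1/4}$, and let $P$ be continuous with
$$\lambda_1\|\theta\|_1-\lambda_1^2/4\le P(\theta)\le\lambda_1\|\theta\|_1.$$
This covers both the Lasso and the lava penalty with $\lambda_2=p$. By (S.1), $\|\hat d-\hat\Sigma\delta\|_\infty\le\lambda_1/2$ with probability tending to one. On that event, the penalized LDA objective at $\delta+h$ exceeds its value at $\delta$ by at least
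$$\tfrac12h^T\hat\Sigma h+\tfrac12\lambda_1\|h\|_1-2\lambda_1\|\delta\|_1-\lambda_1^2/4.$$
A minimizer therefore exists, and every minimizer has $\|h\|_1\le C$ and $h^T\hat\Sigma h\le C\lambda_1$. Then (S.1) gives $\|h\|_\Sigma=o_P(1)$. Thus $\hat\delta$ is consistent for $\delta$, and SD-LDA with this tuning has $\Delta\to S$.

**The weight.** Marginally, $g\sim N(\sqrt n\,\Sigma_p\delta/2,\ \Sigma_p+w\Sigma_p^2)$. The numerator of $\hat w$ is therefore $w\operatorname{tr}(\Sigma_p^2)+O_P(n+\sqrt p)$, and its leading term has order $\sqrt{np}$.

Let $V=ZZ^T$, and let $\bar V$ be the average diagonal entry of $V$. The denominator of $\hat w$ equals
$$(n-2)^{-2}\sum_{i\ne k}V_{ik}^2+(n-2)^{-2}\sum_i(V_{ii}-\bar V)^2.$$
Up to a factor tending to one, the first term is a U-statistic with mean $\operatorname{tr}(\Sigma_p^2)$ and variance $O(p^2/n)$. The second term has mean $O(p/n)$. Hence $\hat w/w\to1$ and $\|\tilde\theta-\delta-b\|=o_P(1)$, and (3.1) completes the proof. ∎

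### S2. A Uniform Property of the Row Space

Let $x^\downarrow$ list the absolute values of the entries of $x$ in decreasing order. For a unit vector $u$, let $B(u)=\{j:b_j(A^Tu)_j<0\}$. Write $b_B$ for $b$ with its entries outside $B$ set to zero.

**Lemma 1.** *With suprema taken over unit vectors, the following hold.*

*(a) $\epsilon_n:=p^{-1/2}\sup_{u,u'}\|(A^Tu)^\downarrow-(A^Tu')^\downarrow\|=o_P(1)$.*

*(b) $\sup_u\big|\|b_{B(u)}\|^2-\psi(\varphi_u)\|b\|^2\big|=o_P(1)$.*

*(c) $\sup_u\big\{\|b_{B(u)}\|_\Sigma^2-\psi(\varphi_u)D\big\}_+=o_P(1)$.*

For independent columns, part (a) is close to results of Bickel et al. (2018) and Bartl and Mendelson (2022), and part (b) is a weighted form of the tessellation bound of Plan and Vershynin (2014). We give a proof for correlated columns, using the net argument familiar from Dvoretzky's theorem.

**Proof.** Let $G:\mathbb R^{2p}\to\mathbb R$ have Lipschitz constant bounded in $n$. We claim that
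$$\sup_u|G(g,A^Tu)-EG(\xi,W^Tu)|=o_P(\sqrt p). \tag{S.4}$$
By (S.2), we may replace $(g,A)$ with $(\xi,W)$. For fixed $u$, $G(\xi,W^Tu)$ is a $C$-Lipschitz function of the standard Gaussian matrix $W\Sigma_p^{-1/2}$. Its variance is thus bounded, and it deviates from its mean by $\eta\sqrt p$ with probability at most $2e^{-c\eta^2p}$.

Since $p/n\to\infty$, we can take a union bound over an $\eta$-net of size at most $(3/\eta)^n$. Moving $u$ by $\eta$ changes $G$ by at most $C\eta\|W\|_{\rm op}$, and its mean by at most $C\eta\sqrt p$. Letting $\eta\to0$ proves (S.4).

We also use a consequence of Mehler's expansion. If $U$ and $U'$ are jointly Gaussian standard vectors with cross-covariance $rI$, then
$$|\operatorname{Cov}\{f(U),f'(U')\}|\le|r|\operatorname{sd}\{f(U)\}\operatorname{sd}\{f'(U')\}$$
for square-integrable $f,f'$. If $f$ is even, $|r|$ may be replaced with $r^2$. Let $r_{ij}$ be the correlations of $\Sigma_p$. By (A1), $\sum_{i,j}r_{ij}^2\le Cp$.

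(a) Apply (S.4) to $G(x,y)=\|y^\downarrow-E\xi^\downarrow\|$. Since $W^Tu$ has the law of $\xi$, it suffices to show that $E\|\xi^\downarrow-\xi'^\downarrow\|=o(\sqrt p)$ for an independent copy $\xi'$.

Let $\nu(t)=\#\{j:|\xi_j|>t\}$, and define $\nu'$ from $\xi'$ in the same way. The covariance bound for even functions gives $\operatorname{Var}\nu(t)\le Cpe^{-t^2/(2M)}$. Therefore
$$E\|\xi^\downarrow-\xi'^\downarrow\|_1=\int_0^\infty E|\nu(t)-\nu'(t)|\,dt\le C\sqrt p.$$
Using $\|x\|^2\le\|x\|_1\|x\|_\infty$ and $E\|\xi\|_\infty\le C\sqrt{\log p}$, we obtain $E\|\xi^\downarrow-\xi'^\downarrow\|\le C(p\log p)^{1/4}$.

(b) Let $(N,N')$ be standard normal variables with correlation $\cos\varphi$. Polar coordinates give
$$E[N^21\{NN'<0\}]=\frac2\pi\int_0^\varphi\sin^2t\,dt=\psi(\varphi).$$
For $q\ge1$, the function $|x|1\{xy<0\}$ lies between
$$F^-(x,y)=\min(|x|,q|y|)1\{xy<0\}\quad\text{and}\quad F^+(x,y)=|x|-\min(|x|,q|y|)1\{xy>0\}.$$
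Both functions are Lipschitz and positively homogeneous, and they agree when $q|y|\ge|x|$. Consequently,
$$E\{F^+(N,N')^2-F^-(N,N')^2\}\le\eta_q:=\sqrt3\,\{\Pr(|N|<q^{-1/2})+\Pr(|N|>q^{1/2})\}^{1/2}.$$
The bound $\eta_q$ does not depend on $\varphi$, and it tends to zero as $q\to\infty$.

Apply (S.4) to $G(x,y)=\|F^\pm(x,y)\|$, with $F^\pm$ acting coordinatewise. Since $G(\xi,W^Tu)$ has bounded variance, we get, uniformly in $u$ and with $\varphi=\varphi_u$,
$$\|F^\pm(g,A^Tu)\|^2=\operatorname{tr}(\Sigma_p)\,E\{F^\pm(N,N')^2\}+o_P(p). \tag{S.5}$$
Also $\|g\|^2=\operatorname{tr}(\Sigma_p)+o_P(p)$. Multiplying by $c_n^2$ and letting $q\to\infty$ proves (b).

(c) Let $F(x,y)=\operatorname{sign}(x)F^-(x,y)$. This function is Lipschitz, and $F(N,N')$ has mean zero and variance at most $\psi(\varphi)$. Applying the covariance bound to the standardized columns of $W$ gives
$$E\|F(\xi,W^Tu)\|_\Sigma^2\le\psi(\varphi_u)\sum_{i,j\le p}|\Sigma_{ij}|\sqrt{\Sigma_{ii}\Sigma_{jj}}\,|r_{ij}|=\psi(\varphi_u)\operatorname{tr}(\Sigma_p^2).$$
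By (S.4), the same bound holds uniformly for $\|F(g,A^Tu)\|_\Sigma^2$, up to $o_P(p)$. By (S.5),
$$\|g_{B(u)}-F(g,A^Tu)\|^2\le M\eta_qp+o_P(p).$$
Multiply by $c_n^2$ and let $q\to\infty$. ∎

**Reduction for the upper bounds.** By Section S1, it suffices to bound $Q(\hat\theta)$. Every subsequence has a further subsequence along which, almost surely, the left side of (S.1) tends to zero, the limits in (S.2) and Lemma 1 hold, and (S.3) holds eventually. Fix such a realization. It is enough to bound $\limsup Q(\theta_n)$ for an arbitrary sequence of nonzero minimizers $\theta_n$, and we may pass to further subsequences freely.

Let $x_n$ be the multiple of $\theta_n$ closest to $\delta+b$ in $\|\cdot\|_\Sigma$. This sequence is bounded, so we may assume that it converges weakly in $\ell^2$ to some $a$. Since $b$ converges weakly to zero, so does $e_n=x_n-a-b$. Hence
$$Q(\theta_n)=S+D-\|a-\delta\|_\Sigma^2-\|e_n\|_\Sigma^2+o(1). \tag{S.6}$$

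### S3. Proofs of Theorems 1 and 2

The next lemma is the main step. It shows that a solution spread over many coordinates must have a penalty subgradient that is nearly proportional to $\hat d$.

**Lemma 2.** *Let $\theta\ne0$ solve (2.3) with a regular loss and a symmetric convex penalty. There is a unit vector $u$ such that $v=A^Tu$ is a positive multiple of a subgradient of $P$ at $\theta$, and*
$$\theta_jv_j\ge0,\qquad(|\theta_i|-|\theta_j|)(|v_i|-|v_j|)\ge0\quad\text{for all }i,j. \tag{S.7}$$
*Along the realization fixed above, for large $n$, we have $\|v\|_1\ge cp$ and*
$$(1-|u_1|)\,\frac{\|\theta\|_1}{\sqrt p\,\|\theta\|}\le C\epsilon_n. \tag{S.8}$$

**Proof.** Put $s=A\theta$. Since $A$ is onto and $P$ is finite, the subdifferential sum and chain rules apply (Rockafellar, 1970, Theorems 23.8 and 23.9). They give a vector $u$ with $-u\in\partial\tilde L(s)$ and $v=A^Tu\in\partial P(\theta)$. We have $u^Ts=v^T\theta\ge P(\theta)-P(0)>0$, so $u$ and $s$ are nonzero.

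Averaging $H^Ts$ over the within-class permutations gives $H^T(s_1,0)$. By Jensen's inequality and the subgradient inequality,
$$\tilde L(s)\ge\tilde L(s_1,0)\ge\tilde L(s)+u_2^Ts_2.$$
Thus $u_2^Ts_2\le0$.

For each signed permutation matrix $R$, we have $0=P(R\theta)-P(\theta)\ge v^T(R\theta-\theta)$. This gives (S.7) and $v^T\theta=\langle v^\downarrow,\theta^\downarrow\rangle$. These conclusions are preserved when $u$ is rescaled to unit length, which we now do.

Take $u'=s/\|s\|$. The rearrangement inequality and the definition of $\epsilon_n$ give
$$
\begin{aligned}
\|s\|=\theta^TA^Tu'&\le\langle\theta^\downarrow,(A^Tu')^\downarrow\rangle\le\langle\theta^\downarrow,v^\downarrow\rangle+\epsilon_n\sqrt p\,\|\theta\|\\
&=u^Ts+\epsilon_n\sqrt p\,\|\theta\|\le|u_1|\,\|s\|+\epsilon_n\sqrt p\,\|\theta\|.
\end{aligned}
$$
Also $\|v\|_1\ge\|g\|_1-\epsilon_np\ge cp$. By Chebyshev's sum inequality,
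$$\|s\|\ge u^Ts=\langle\theta^\downarrow,v^\downarrow\rangle\ge\|\theta\|_1\|v\|_1/p\ge c\|\theta\|_1.$$
The two displays together prove (S.8). ∎

**Upper bounds.** We may assume that $\omega_n=\|\theta_n\|_1/(\sqrt p\,\|\theta_n\|)$ converges.

*Case 1: $\omega_n\to0$.* Hölder's inequality and (S.3) give
$$c_n|\theta_n^T\Sigma_p\xi|\le c_n\|\theta_n\|_1^{1/2}\|\theta_n\|^{1/2}\|\Sigma_p\xi\|_4\le C\omega_n^{1/2}\|\theta_n\|.$$
By (S.2), $\langle\theta_n,b\rangle_\Sigma=o(\|\theta_n\|_\Sigma)$. The Cauchy–Schwarz inequality then gives $\limsup Q(\theta_n)\le S$.

*Case 2: $\lim\omega_n>0$.* By (S.8), $|u_1|\to1$ and $\|u_2\|\to0$. Since $|(Z^Tu_2)_j|\le\|u_2\|(n\hat\Sigma_{jj})^{1/2}$, along a subsequence we have
$$2v_j/\sqrt n\to\pm\gamma_j\quad\text{for every }j, \tag{S.9}$$
with a common sign. Passing to the limit in (S.7) shows that $a\in K_{\rm ord}$ or $-a\in K_{\rm ord}$. In the second case, $\gamma^Ta\le0$ and so $\|a-\delta\|_\Sigma^2\ge S$. In both cases, (2.2) and (S.6) give $\limsup Q(\theta_n)\le S_{\rm ord}+D$. This proves the bound in Theorem 2.

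For a lava penalty, $v$ is proportional to the vector with entries $\operatorname{sign}(\theta_j)\min(2\lambda_2|\theta_j|,\lambda_1)$. Suppose that $|\gamma_j|<\|\gamma\|_\infty$. In Case 2, (S.9) gives $|v_j|<\|v\|_\infty$ for large $n$, so the $j$th entry is not truncated. Since truncation can only reduce the norm,
$$\frac{|\theta_{n,j}|}{\|\theta_n\|}\le\frac{|v_j|}{\|v\|}\le\frac{C\sqrt n}{c\sqrt p}\to0.$$
Hence $a\in K_{\max}$, and (S.6) proves the bound in Theorem 1.

**Attainment in Theorem 1.** Section S1 gives a tuning with limit $S$. Let $k$ maximize $|\gamma_j|$, and let $a$ have the single nonzero entry $a_k=\gamma_k/\Sigma_{kk}$. Set $2\lambda_2=p^2$ and
$$x=(I+p^{-2}\hat\Sigma)^{-1}(a+b),\qquad v=\frac{x-a}{w}=\hat d-\frac{\hat\Sigma x}{wp^2}.$$
Since $\|\hat\Sigma\|_{\rm op}=O_P(p/n)$, we have $\|v-\hat d\|=o_P(1)$. With probability tending to one, $|v_j|$ is then uniquely maximized at $k$, and $v_ka_k>0$.

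Set $\lambda_1=|v_k|$. The pair $\beta'=v/p^2$, $\delta'=a/(wp^2)$ satisfies the optimality conditions of SD-LDA:
$$\hat d-\hat\Sigma(\beta'+\delta')=2\lambda_2\beta'\in\lambda_1\partial\|\delta'\|_1.$$
The solution is unique. Indeed, strict convexity determines $\beta'$ and $Z\delta'$, and the conditions above force $\delta'$ to be supported on $\{k\}$.

Thus $wp^2\hat\theta=x$, and $\|x-a-b\|=o_P(1)$. By (3.1), $\Delta(\hat\theta)\ge S_{\max}+D-o_P(1)$. ∎

The same construction with $a=0$ and $\lambda_1=2\|v\|_\infty$ gives $\Delta(\hat\theta)\ge D-o_P(1)$, with no condition on $\gamma$.

**Attainment in Theorem 2.** The value $S$ is again attained by the tuning in Section S1. Let $f$ be odd, nondecreasing, Lipschitz and zero near the origin. Define an even, strongly convex function $\rho$ by
$$(\rho')^{-1}(y)=p^{-2}\{wy+f(y)\}.$$
With the LDA loss and penalty $\sum_j\rho(\theta_j)$, the unique minimizer satisfies
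$$p^2\hat\theta=wv+f(v),\qquad v=\hat d-\hat\Sigma\hat\theta.$$
Hence $\|v-\hat d\|\le O_P\{(np)^{-1}\}\|v\|$. Since $\|\hat d\|=O_P(\sqrt{p/n})$, it follows that $\|v-\hat d\|=o_P(1)$ and $\|v-\gamma\|_\infty=o_P(1)$. Because $f$ vanishes near zero, $\|p^2\hat\theta-b-f(\gamma)\|=o_P(1)$. By (3.1),
$$\Delta(\hat\theta)\ge S+D-\|f(\gamma)-\delta\|_\Sigma^2-o_P(1).$$

Now take any $a\in K_{\rm ord}$. By the condition on $\Sigma$, setting $a_j=0$ wherever $\gamma_j=0$ does not increase $\|a-\delta\|_\Sigma$. After this change, $a$ is the limit as $\eta\to0$ of the finitely supported vectors $(a_j1\{|\gamma_j|>\eta\})_j$. Since the nonzero $|\gamma_j|$ are distinct, each of these vectors equals $f(\gamma)$ for a piecewise linear $f$ of the required kind. Taking the infimum over $a$ completes the proof. ∎

### S4. Proofs of Theorem 3 and Corollary 1

**Part (i).** Stiemke's lemma states that, for any matrix $\mathbf B$, either $\mathbf Bh=0$ for some $h$ with all entries positive, or $\mathbf B^Tu$ is nonnegative and nonzero for some $u$. Given a nonzero minimizer $\theta$, apply it to the matrix with columns $\theta_jA_{\cdot j}$, for $j$ in the support of $\theta$.

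Under the first alternative, set $\theta'_j=(1-h_j/\max_ih_i)\theta_j$ on that support and $\theta'_j=0$ elsewhere. Then $A\theta'=A\theta$ and $P(\theta')<P(\theta)$, which contradicts optimality. The second alternative therefore holds. After a change of sign if needed, there is a unit vector $u=u_n$ such that
$$x_{n,j}(A^Tu)_j\ge0\quad\text{for all }j. \tag{S.10}$$
We may assume that $\varphi_u\to\varphi\in[0,\pi]$. Let $\sigma=\operatorname{sign}(a)$, with $a$ as in (S.6).

We first show that $\varphi\ge\varphi_\sigma$. Take a finitely supported $h\in K_{-\sigma}$. For large $n$, $x_{n,j}$ has sign $\sigma_j$ on the support of $h$. Thus (S.10) gives
$$0\ge\frac2{\sqrt n}h^TA^Tu\ge\cos\varphi_u\,\hat d^Th-2\sin\varphi_u\,(h^T\hat\Sigma h)^{1/2}.$$
In the limit, $\cos\varphi\,\gamma^Th\le2\sin\varphi\,\|h\|_\Sigma$. Such vectors $h$ are dense in $K_{-\sigma}$. By (2.2), either $\varphi\ge\pi/2$ or $2\tan\varphi\ge\sqrt{S(K_{-\sigma})}$. In both cases, $\varphi\ge\varphi_\sigma$.

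Next, for $j\in B(u)$, (S.10) implies $x_{n,j}b_j\le0$, and hence $|x_{n,j}-b_j|\ge|b_j|$. For every fixed $k$, it follows that
$$\|e_n\|\ge\|b_{B(u)}\|-\sqrt k\,\|b\|_\infty-\Big(\sum_{j>k}a_j^2\Big)^{1/2}.$$
Let $n\to\infty$ and then $k\to\infty$. Lemma 1(b) gives
$$\liminf\|e_n\|^2\ge\psi(\varphi)\liminf\|b\|^2.$$

Any sequence $z_n$ that converges weakly to zero satisfies
$$m_\infty\|z_n\|^2-o(1)\le\|z_n\|_\Sigma^2\le M_\infty\|z_n\|^2+o(1).$$
Apply this to $e_n$ and to $b$. Since $\psi$ is increasing, we obtain $\liminf\|e_n\|_\Sigma^2\ge\psi(\varphi_\sigma)D/\kappa$. Also $\|a-\delta\|_\Sigma^2\ge S-S(K_\sigma)$. Substituting both bounds in (S.6) proves (i).

**Part (ii).** Truncating $\sigma$ to its first $k$ entries cannot increase $S(K_{-\sigma})$, and it changes $S(K_\sigma)$ by an amount that vanishes as $k\to\infty$. It therefore suffices to consider $\sigma$ with finite support $T$.

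Let $a$ and $h_0$ be the projections of $\delta$ onto $K_\sigma$ and $K_{-\sigma}$ in $\|\cdot\|_\Sigma$. Then $\|h_0\|_\Sigma^2=S(K_{-\sigma})$, and $\sigma_j(\gamma-\Sigma h_0)_j\ge0$ for $j\in T$. For $\eta>0$, put $h=h_0-\eta\Sigma_{TT}^{-1}\sigma_T$, supported on $T$. Then $\sigma_j(\gamma-\Sigma h)_j\ge\eta$ on $T$. Define
$$\tilde u=\Big(\frac2{\sqrt n},\ -\frac{Zh}{n-2}\Big),\qquad u=\frac{\tilde u}{\|\tilde u\|},\qquad v=A^T\tilde u=\hat d-\hat\Sigma h.$$
By (S.1), $\tan\varphi_u\to\|h\|_\Sigma/2$. With probability tending to one, $\sigma_jv_j>0$ on $T$ and no entry of $v$ is zero.

On that event, the vector with entries
$$\hat\theta_j=a_j+b_j1\{b_jv_j>0\}+v_j/p$$
satisfies $\hat\theta_jv_j>0$ for all $j\le p$. It is the unique minimizer of
$$-\tilde u^TH\mathbf X\theta+\frac12\sum_j\frac{v_j}{\hat\theta_j}\theta_j^2,$$
which is a loss plus a shrinkage penalty.

We have $\hat\theta-\delta-b=(a-\delta)-b_{B(u)}+v/p$, where $\|v\|/p=o_P(1)$. By (S.2), $\langle a-\delta,b_{B(u)}\rangle_\Sigma=o_P(1)$. Lemma 1(c) now gives
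$$\|\hat\theta-\delta-b\|_\Sigma^2\le S-S(K_\sigma)+D\,\psi\{\arctan(\|h\|_\Sigma/2)\}+o_P(1).$$
Choose $\sigma$ nearly optimal in (3.2), take $\eta$ small, and apply (3.1).

**Part (iii).** If there is no suppressor, take $\sigma=\operatorname{sign}(\delta)$. Then $S(K_\sigma)=S$. Also $\gamma^Th\le0$ on $K_{-\sigma}$, so $\varphi_\sigma=0$ and $\Pi(c)=0$.

Conversely, suppose that $\delta_j\gamma_j<0$. If $\sigma_j\ne\operatorname{sign}(\delta_j)$, then $S-S(K_\sigma)\ge m\delta_j^2$. If $\sigma_j=\operatorname{sign}(\delta_j)$, then $S(K_{-\sigma})\ge\gamma_j^2/\Sigma_{jj}$. Neither bound depends on the other entries of $\sigma$, so $\Pi(c)>0$. ∎

**Proof of Corollary 1.** By Sections S1 and S3, SD-LDA can attain $\max(S,D)\ge(S+D)/2$ in every model. In Example 1 with $D=S$, Theorem 2 bounds the efficiency of the whole convex class by $(S+\alpha^2)/(2S)$. This tends to $1/2$ as $r\to1$, which proves the first two claims.

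For shrinkage penalties, the choice $\sigma=0$ gives $\Pi(D)\le S$. The choice $\sigma=\operatorname{sign}(\delta)$ gives $\Pi(D)\le D\psi(\pi/2)=D/2$. Thus $\Pi(D)\le(S+D)/3$, and Theorem 3(ii) shows that the efficiency is at least $2/3$.

In Example 1, $\kappa=1$ and only the first two coordinates matter. Direct projection shows that the sign patterns $(+,-)$, $(+,+)$, $(-,+)$ and $(-,-)$ have $S(K_\sigma)$ equal to $S$, $\alpha^2$, $\alpha^2/4$ and $0$, respectively. The cone of any pattern containing a zero lies within one of the last three. Therefore
$$\Pi(D)=\min\big[S-\alpha^2,\ D\,\psi\{\arctan(\alpha/4)\}\big].$$
Take $D=2S$, and let $r\to1$ and $\alpha\to\infty$. Then $\Pi(D)/(S+D)\to1/3$, and Theorem 3(i) completes the proof. ∎

## References

Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica 6*, 311–329.

Bartl, D. and S. Mendelson (2022). Structure preservation via the Wasserstein distance. Preprint.

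Bickel, P. J., G. Kur, and B. Nadler (2018). Projection pursuit in high dimensions. *Proceedings of the National Academy of Sciences 115*, 9151–9156.

Celentano, M. and A. Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics 50*, 170–196.

Chernozhukov, V., C. Hansen, and Y. Liao (2017). A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics 45*, 39–76.

Dobriban, E. and S. Wager (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics 46*, 247–279.

Fan, J. and Y. Fan (2008). High dimensional classification using features annealed independence rules. *Annals of Statistics 36*, 2605–2637.

Hall, P., J. S. Marron, and A. Neeman (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B 67*, 427–444.

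Hall, P. and T. Pham (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Annals of Statistics 38*, 1071–1093.

Liu, H. and X. Xia (2026). Benign overfitting under heterogeneous input fusion. arXiv:2610.09340.

Mai, Q., Y. Yang, and H. Zou (2019). Multiclass sparse discriminant analysis. *Statistica Sinica 29*, 97–111.

Mai, X. and Z. Liao (2019). High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.

Muthukumar, V., A. Narang, V. Subramanian, M. Belkin, D. Hsu, and A. Sahai (2021). Classification vs regression in overparameterized regimes: does the loss function matter? *Journal of Machine Learning Research 22*.

Plan, Y. and R. Vershynin (2014). Dimension reduction by random hyperplane tessellations. *Discrete and Computational Geometry 51*, 438–461.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

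Taheri, H., R. Pedarsani, and C. Thrampoulidis (2021). Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. In *Proceedings of AISTATS*.

Tsigler, A., L. F. O. Chamon, S. Frei, and P. L. Bartlett (2025). Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

Wang, N., S. Ren, and Q. Mai. Linear discriminant analysis with sparse and dense signals. *Statistica Sinica*.
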